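# MRC: Near-Optimal Deterministic Rates for Smooth Convex Training under Irreversible Aligned Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive layer freezing reduces the cost of federated fine-tuning. Its analyses often assume that each mask keeps a fraction $\rho$ of the squared gradient norm, and conclude that freezing costs a factor $1/\rho$. We show that for smooth convex losses, irreversible freezing changes the exponent of the best achievable rate. Suppose that aggregated gradients are exact, the first $W$ of $T$ rounds are unmasked, and the later masks are nested and $\rho$-aligned but otherwise arbitrary. For each fixed $\rho\in(0,1)$, the dimension-free minimax error of deterministic first-order optimizers is, up to logarithmic factors,
$$LR^2\,W^{-2(1-\sqrt\rho)}\,T^{-2\sqrt\rho},$$
where $L$ is the smoothness constant and $R$ bounds the initial distance to a minimizer. The upper bound is attained by **MRC** (Masked Ridge Continuation), which knows neither $\rho$ nor $R$. We then show that **one extra trainable scalar**, a gain shared by all frozen layers, gives error $O(LR^2\log^2T/(\rho T^2))$. This variant needs no warm-up, and needs alignment only in its last round.

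## 1 Introduction

Federated fine-tuning of large models is limited by communication and client memory. A common remedy is to stop training layers that appear to have settled. GMFL (Anonymous, n.d.) does so through a global mask: after a warm-up, the server freezes a growing share of the LoRA matrices, choosing those with the smallest aggregated updates. The module is meant to be attached to any federated optimizer.

Its analysis rests on *gradient-mask alignment*, $\|M_t\nabla F(\theta_t)\|^2\ge\rho\|\nabla F(\theta_t)\|^2$. The conclusion is a bound on the gradient norm in which $\rho$ enters through the factors $1/\rho$ and $1/\rho^2$. This leaves the central question about such a module unanswered: *if the masks are aligned, how close to the loss of full training can any optimizer get?*

We answer it for smooth convex objectives, exact gradients and deterministic optimizers. The answer depends on a feature that the existing analysis does not use. A frozen matrix has update magnitude zero, so under a positive threshold it stays frozen. The masks are therefore nested. Nesting helps, because it keeps momentum valid. It also hurts, because weights that grew to compensate for earlier freezing can be frozen in turn. The two effects combine into the exponent $2\sqrt\rho$.

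Our contributions, all in this setting, are the following.

- We give an optimizer, **MRC**, with error $\tilde O(LR^2W^{-2(1-\sqrt\rho)}T^{-2\sqrt\rho})$ under every nested $\rho$-aligned mask sequence with $W$ warm-up rounds. No bound on client heterogeneity is needed.
- We prove that, for worst-case masks and sufficiently many layers, **no deterministic first-order optimizer does better**, up to logarithms. With a warm-up of fixed length and $\rho<1/4$, even the rate $1/T$ is out of reach.
- We prove that training **one shared gain** on the frozen layers restores the accelerated rate $\tilde O(LR^2/(\rho T^2))$, provided the last mask is $\rho$-aligned.

## 2 Related Work

### 2.1 Layer Freezing and Masked Training

FreezeOut (Brock et al., 2017) and AutoFreeze (Liu et al., 2021) freeze layers progressively, and GMFL does so with a global magnitude criterion. Alignment conditions recur in the theory. TimelyFreeze (Cho et al., 2026) bounds the iteration complexity of stationarity in inverse proportion to the retained gradient energy. FedPLT (Dabaja and El-Azouzi, 2026) combines a masked alignment condition with strong convexity.

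Those analyses give upper bounds for particular methods. We determine what alignment permits for the best deterministic method, measured by the excess loss over full training.

### 2.2 Inexact Gradients and Greedy Methods

An aligned masked gradient has relative error at most $\sqrt{1-\rho}$. Vernimmen and Glineur (2025) analyze gradient descent under such errors. Tyurin et al. (2026) report the rate $O(1/T)$ for every fixed relative error below one. Vasin and Gasnikov (2026) show that a fixed relative error excludes $O(1/T^2)$ for the first-order methods they consider. In those models the optimizer may move every coordinate. Our model differs in both directions: Theorem 2 can exclude $1/T$, and Theorem 3 attains $1/T^2$ up to logarithms.

The closest precedent for the shared gain is in greedy approximation. Matching pursuit has a suboptimal exponent (Klusowski and Siegel, 2023), while relaxed and rescaled versions, which multiply the current iterate by a scalar, do not (DeVore and Temlyakov, 1996; Gao and Petrova, 2015). We borrow this rescaling idea and show that, for nested masks, it is compatible with acceleration.

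Our upper bounds also use Nesterov's method and its potential function (Nesterov, 2004), and decreasing regularization (Allen-Zhu and Hazan, 2016). Our lower bound uses resisting oracles (Nemirovski and Yudin, 1983), Nesterov's quadratic chain, and smoothed maxima (Guzmán and Nemirovski, 2015). Its new component forces the frozen weights to grow whatever the optimizer does.

## 3 Motivation and Challenge

**Motivation.** Alignment says that an error in the frozen layers creates a comparable gradient in the active ones. The active layers can therefore compensate, but they may have to move away from the minimizer to do so. If they are then frozen, other layers may have to compensate for them and move further still. The achievable rate depends on how fast this displacement can compound.

**Challenge.** A sharp answer must overcome three obstacles.

1) A mask can change in every round, and each change discards part of the momentum.

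2) The iterates need not stay near a minimizer. Their growth must be controlled with the exact constant, because that constant becomes the exponent.

3) A lower bound must keep the mask aligned at every iterate of an arbitrary optimizer. The optimizer may creep forward, overshoot, retreat, or probe the layers that are about to be frozen.

## 4 Proposed Method

### 4.1 Problem Formulation

There are $N$ clients, and the global objective is $F=\sum_{i=1}^Np_iF_i$. The parameter $\theta$ lies in a finite-dimensional Euclidean space whose coordinates are partitioned into layers. We measure it from the initial model, so $\theta_0=0$. A mask is the coordinate projection onto a set of layers. Logarithms are natural.

In round $t=0,\dots,T$ the server holds $\theta_t$, and a masking rule chooses $M_t$. The rule may depend on $F$ and on $\theta_0,\dots,\theta_t$. By aggregating over all clients, the server obtains $F(\theta_t)$ and $M_t\nabla F(\theta_t)$. If $t<T$, the optimizer then uses the masks and answers seen so far to choose $\theta_{t+1}$, subject to
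$$(I-M_t)(\theta_{t+1}-\theta_t)=0.\tag{1}$$
The output is $\theta_T$.

**Assumption 1 (Smooth convex objective).** $F$ is convex and $L$-smooth, and has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. We write $F^*=F(\theta^*)$.

**Assumption 2 (Irreversible freezing).** $M_0\succeq M_1\succeq\dots\succeq M_T$, and $M_t=I$ for $t<W$.

**Assumption 3 (Gradient-mask alignment).** $\|M_t\nabla F(\theta_t)\|^2\ge\rho\|\nabla F(\theta_t)\|^2$ for all $t\le T$.

Assumption 3 is Assumption 6 of GMFL. Throughout, $\alpha=\sqrt\rho$ and $F_\lambda(\theta)=F(\theta)+\frac\lambda2\|\theta\|^2$.

### 4.2 The Design of the MRC Module

**Projected Momentum.** A *stage* with parameter $\lambda\in(0,L]$ runs Nesterov's method on $f=F_\lambda$ inside the currently trainable subspace. Let $\Pi_t$ be the projection onto that subspace, which is $M_t$ under (1). Put $q=\sqrt{\lambda/(9L)}$ and $g_t=\nabla f(\theta_t)/(9L)$. The updates are
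$$m_t=\frac{1-q}{1+q}\,\Pi_t(m_{t-1}-g_t),\qquad \theta_{t+1}=\theta_t-\Pi_tg_t+m_t,\tag{2}$$
except that $m_t=0$ in the first round of the stage.

**Warm-up Stage.** Let $\lambda_0=\min\{L,\,144L\log^2T/W^2\}$. If $\lambda_0<L$, the first $W$ rounds form one stage with parameter $\lambda_0$. Otherwise the optimizer waits at $0$.

**Slow Continuation.** Let $h=1/(2+\log T)$. Stage $j\ge1$ has parameter and length
$$\lambda_j=(1-h)^j\lambda_0,\qquad n_j=\Big\lceil 3\sqrt{L/\lambda_j}\,\log\big(90L^2/\lambda_j^2\big)\Big\rceil.\tag{3}$$
When the next stage no longer fits in the remaining rounds, the optimizer stops moving.

**Shared Gain.** The variant **MRC-G** relaxes (1) by one degree of freedom. Let $\phi_t=(I-M_t)\theta_t$ be the displacement of the frozen layers. The optimizer may multiply $\phi_t$ by a scalar, and the server also aggregates the corresponding derivative $\langle\nabla F(\theta_t),\phi_t\rangle$. Thus
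$$\Pi_t=M_t+\phi_t\phi_t^\top/\|\phi_t\|^2,\tag{4}$$
with $\Pi_t=M_t$ if $\phi_t=0$. This adds one number to each message, and the momentum of all frozen layers together is one number. MRC-G runs a single stage of length $T$ with $\lambda=144L\log^2T/T^2$. If this value exceeds $L$, it stays at $0$.

## 5 Theoretical Analysis

In this section $\rho\in(0,1)$ and $T\ge2$. The positive constants $C_\rho,c_\rho$ depend only on $\rho$.

**Theorem 1 (Convergence of MRC).** *Let $1\le W\le T$. Under Assumptions 1–3, MRC obeys (1) and*
$$F(\theta_T)-F^*\le C_\rho\log^4T\cdot\frac{LR^2}{W^{2(1-\sqrt\rho)}\,T^{2\sqrt\rho}}.$$

The proof is in Appendix B.

**Theorem 2 (Matching lower bound).** *Let $1\le W\le T$ and $L,R>0$. For every deterministic optimizer in the model of Section 4.1, there are a layered parameter space, an objective and masks satisfying Assumptions 1–3 such that*
$$\min_{t\le T}F(\theta_t)-F^*\ge\frac{c_\rho}{\log^{15}T}\cdot\frac{LR^2}{W^{2(1-\sqrt\rho)}\,T^{2\sqrt\rho}}.$$
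*The optimizer may know $L,R,\rho,W,T$, and all clients may be identical.*

The proof is in Appendix C.

The minimax error is thus a weighted geometric mean of $LR^2/W^2$, which the warm-up achieves alone, and $LR^2/T^2$, which full training achieves. The weight on full training is $\sqrt\rho$. For fixed $W$, keeping half of the gradient energy gives $T^{-\sqrt2}$, and keeping a quarter gives $T^{-1}$.

**Theorem 3 (One scalar restores acceleration).** *Suppose Assumption 1 holds, the masks are nested, and the inequality in Assumption 3 holds at $t=T$. No warm-up is required. Then MRC-G satisfies*
$$F(\theta_T)-F^*\le\frac{144\,LR^2\log^2T}{\rho\,T^2}.$$

The proof is in Appendix D.

The dependence on $T$ in Theorem 3 is optimal up to the logarithm, since $\Omega(LR^2/T^2)$ holds without any freezing (Nemirovski and Yudin, 1983).

## 6 Conclusion

For smooth convex training with irreversible masks, the alignment coefficient sets the exponent of the deterministic minimax rate, which is $2\sqrt\rho$. The cause is the growth of weights that can no longer be corrected. Letting the frozen layers shrink or grow together by one learned factor removes this loss, at the price of one scalar per message.

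## 7 Limitation

We assume convexity, full participation and one exact gradient per round. This covers linearized fine-tuning with a smooth convex loss. It does not cover the bilinear LoRA parametrization, sampling noise or multiple local steps, and we report no experiments.

As in GMFL, alignment is a hypothesis on the run that actually occurs. We do not prove that a given masking rule satisfies it.

The lower bound concerns deterministic optimizers, and its number of layers grows with $T$. Its masks are adversarial, and need not follow the magnitude criterion or a fixed period. It shows what alignment and irreversibility can guarantee, and does not assert that GMFL meets this worst case.

## References

Z. Allen-Zhu and E. Hazan. 2016. Optimal black-box reductions between optimization objectives. In *NeurIPS*.

Anonymous. n.d. GMFL: Efficient global masking for federated LLM fine-tuning. ACL submission.

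A. Brock, T. Lim, J. M. Ritchie, and N. Weston. 2017. FreezeOut: Accelerate training by progressively freezing layers. arXiv:1706.04983.

S. Cho, J. Han, H. Kim, E. Jung, and J.-G. Lee. 2026. TimelyFreeze: Adaptive parameter freezing mechanism for pipeline parallelism. arXiv:2602.05754.

A. Dabaja and R. El-Azouzi. 2026. FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training. arXiv:2605.02337.

R. DeVore and V. Temlyakov. 1996. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187.

Z. Gao and G. Petrova. 2015. Rescaled pure greedy algorithm for convex optimization. arXiv:1505.03606.

C. Guzmán and A. Nemirovski. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14.

J. M. Klusowski and J. W. Siegel. 2023. Sharp convergence rates for matching pursuit. arXiv:2307.07679.

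Y. Liu, S. Agarwal, and S. Venkataraman. 2021. AutoFreeze: Automatically freezing model blocks to accelerate fine-tuning. arXiv:2102.01386.

A. Nemirovski and D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Y. Nesterov. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. 2026. LongTails: Automated research in optimization. arXiv:2611.13872.

A. Vasin and A. Gasnikov. 2026. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

P. Vernimmen and F. Glineur. 2025. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

## A Design of the MRC Module

**Algorithm 1: MRC.** The inputs are $L,W,T$.

1. Set $\theta_0=0$ and $\lambda_0=\min\{L,144L\log^2T/W^2\}$.
2. If $\lambda_0<L$, run (2) on $F_{\lambda_0}$ for $W$ rounds. Otherwise wait for $W$ rounds.
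3. For $j=1,2,\dots$, while at least $n_j$ updates remain: reset the momentum and run (2) on $F_{\lambda_j}$ for $n_j$ rounds, with $\Pi_t=M_t$.
4. Keep the parameters fixed until round $T$, and return them.

## B Proof of Theorem 1

### B.1 Momentum in Shrinking Subspaces

**Lemma 1.** *Let $f$ be $2L$-smooth and $\lambda$-strongly convex, with $\lambda\le L$. Let $\Pi_0\succeq\dots\succeq\Pi_n$ be orthogonal projections, possibly chosen adaptively. From any starting point $\theta_0$, with $m_0=0$, iteration (2) satisfies*
$$f(\theta_n)\le f(\theta_0),\qquad\|\Pi_n\nabla f(\theta_n)\|^2\le90L\,e^{-qn}\,\big(f(\theta_0)-\min f\big).$$

*Proof.* Divide $f$ by $9L$. It is then $\frac12$-smooth and $q^2$-strongly convex, with $q\le\frac13$ and $g_t=\nabla f(\theta_t)$. Write $f_t=f(\theta_t)$.

**One-Round Descent.** Fix $t<n$, and put $g=\Pi_tg_{t+1}$ and $g'=\Pi_tg_t$. The standard inequality for smooth convex functions gives
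$$f_{t+1}-f_t\le\langle g_{t+1},\theta_{t+1}-\theta_t\rangle-\|g_{t+1}-g_t\|^2.$$
The step $m_t-g'$ lies in the range of $\Pi_t$. Hence
$$f_{t+1}-f_t\le\langle g,m_t-g'\rangle-\|g-g'\|^2\le\langle g,m_t\rangle-\tfrac34\|g\|^2.\tag{5}$$
Nesting gives $\|m_{t+1}\|\le\|m_t-g\|$. With (5), this shows that $f_t+\frac12\|m_t\|^2$ is nonincreasing. So $f_t\le f_0$ for all $t\le n$.

**A Comparator Chosen in Hindsight.** Let $u=\theta_n-\Pi_ng_n$. By nesting, $\theta_t-u$ lies in the range of $\Pi_t$ for every $t\le n$. Define $\theta_{n+1}$ by (2), and set
$$w_t=q(\theta_{t+1}-u)+m_t,\qquad V_t=f_t-f(u)+\tfrac12\|w_t\|^2.$$
For $t<n$, let $e=\theta_{t+1}-u$ and $s=qe+(1-q)m_t$. Substituting (2) gives $w_{t+1}=\Pi_{t+1}(s-g)$. Since $s=(1-q)w_t+q(qe)$,
$$\|s\|^2\le(1-q)\|w_t\|^2+q^3\|e\|^2.$$
We have $\langle g,e\rangle=\langle g_{t+1},e\rangle$. Strong convexity and (5) therefore give
$$\langle g,s\rangle\ge q\Big(f_{t+1}-f(u)+\tfrac{q^2}2\|e\|^2\Big)+(1-q)\Big(f_{t+1}-f_t+\tfrac34\|g\|^2\Big).$$
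Insert both bounds in $\|w_{t+1}\|^2\le\|s\|^2-2\langle g,s\rangle+\|g\|^2$. Since $\frac34(1-q)\ge\frac12$, we obtain $V_{t+1}\le(1-q)V_t$.

**Telescoping.** Smoothness gives $f(u)\le f_n-\frac12\|\Pi_ng_n\|^2$. Both $u$ and $\theta_1$ lie in $\{f\le f_0\}$, so strong convexity gives $\frac{q^2}2\|\theta_1-u\|^2\le4(f_0-\min f)$. Consequently
$$\tfrac12\|\Pi_ng_n\|^2\le V_n\le(1-q)^nV_0\le5e^{-qn}(f_0-\min f).$$
Undoing the normalization proves the lemma. ∎

### B.2 The Share of the Ridge Term

**Lemma 2.** *Suppose $\|M\nabla F(\theta)\|\ge\alpha\|\nabla F(\theta)\|$ and $\|M\nabla F_\lambda(\theta)\|\le\lambda R$. Put $\Phi=F_\lambda(\theta)-F^*$ and $Q=\frac\lambda2\|\theta\|^2$. Then*
$$Q\ge\alpha\Phi-4R\sqrt{\lambda\Phi}.$$

*Proof.* Let $g=\nabla F(\theta)$ and $v=Mg$. The two hypotheses give
$$\|\alpha g-v\|^2=\alpha^2\|g\|^2+(1-2\alpha)\|v\|^2\le2(1-\alpha)\|v\|^2,\qquad\langle v,\theta\rangle\le R\|v\|-\frac{\|v\|^2}\lambda.$$
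By convexity, and then by maximizing over $\|v\|$,
$$\begin{aligned}\alpha(\Phi-Q)&\le\langle\alpha g-v,\theta-\theta^*\rangle+\langle v,\theta-\theta^*\rangle\\&\le\|v\|\Big(\sqrt{2(1-\alpha)}\,\|\theta\|+4R\Big)-\frac{\|v\|^2}\lambda\\&\le\Big(\sqrt{(1-\alpha)Q}+2R\sqrt\lambda\Big)^2.\end{aligned}$$
Adding $\alpha Q$ gives $\sqrt{\alpha\Phi}\le\sqrt Q+2R\sqrt\lambda$. If $\sqrt{\alpha\Phi}\ge2R\sqrt\lambda$, rearrange and square. Otherwise the claimed lower bound is nonpositive. ∎

### B.3 Detailed Proof

Let $0,\dots,J$ index the completed stages, where stage $0$ is the warm-up. Let $\Phi_j,Q_j$ be the quantities of Lemma 2 at the end of stage $j$, with $\lambda=\lambda_j$.

**The Warm-up.** We claim that $\|\nabla F_{\lambda_0}(\theta_W)\|\le\lambda_0R$. If $\lambda_0=L$, then $\theta_W=0$ and this follows from smoothness. Otherwise $qW=4\log T$. The point $\theta_W$ does not depend on $M_W$, so we may apply Lemma 1 with every projection equal to $I$. The initial gap is at most $LR^2/2$, so
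$$\|\nabla F_{\lambda_0}(\theta_W)\|^2\le45L^2R^2T^{-4}\le\lambda_0^2R^2.$$
Strong convexity and $\min F_{\lambda_0}\le F^*+\lambda_0R^2/2$ now give $\Phi_0\le\lambda_0R^2\le LR^2$.

**One-Stage Recursion.** The first part of Lemma 1 gives $\Phi_{j+1}\le\Phi_j-hQ_j$. In particular, every stage starts with gap at most $LR^2$. The second part and (3) show that Lemma 2 applies at the end of every stage. Thus
$$\Phi_{j+1}\le(1-\alpha h)\Phi_j+4hR\sqrt{\lambda_j\Phi_j}.$$
As $h\le\frac12$, this implies
$$\sqrt{\Phi_{j+1}}\le\sqrt{1-\alpha h}\,\sqrt{\Phi_j}+3hR\sqrt{\lambda_j}.$$
We have $\sqrt{(1-h)/(1-\alpha h)}\le1-(1-\alpha)h/2$. Unrolling the recursion and summing the geometric series yields
$$\Phi_J\le\frac{100}{(1-\alpha)^2}\,\lambda_0R^2e^{-\alpha hJ}.$$

Since completed stages have length at most $T$, we have $\lambda_J\ge L/T^2$. Hence $hJ\le2\log T$ and $h^2J\le2$. From $1-h\ge e^{-h-h^2}$ we get $e^{-hJ}\le e^2\lambda_J/\lambda_0$. Therefore
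$$F(\theta_T)-F^*\le\Phi_J\le\frac{100e^2}{(1-\alpha)^2}\,R^2\lambda_0^{1-\alpha}\lambda_J^\alpha.\tag{6}$$

**Counting Rounds.** If $W>T/2$, then $\lambda_J\le\lambda_0\le576L\log^2T/T^2$. Otherwise, because stage $J+1$ does not fit,
$$\frac T2<\sum_{j=1}^{J+1}n_j=O\Big(\frac{\log T}h\sqrt{L/\lambda_J}\Big).$$
In both cases $\lambda_J=O(L\log^4T/T^2)$. Substituting this and $\lambda_0\le144L\log^2T/W^2$ in (6) proves Theorem 1. ∎

## C Proof of Theorem 2

The hard objective has three components. The first forces the weights to grow as the loss falls. The second hides the first during the warm-up. The third acts as a ridge penalty that cannot be removed in $T$ rounds.

By rescaling the argument and the values, it suffices to build a $6$-smooth instance with a minimizer of norm $O_\rho(1)$. The notation below is local to this appendix.

### C.1 Parameters

Let $K=\lceil K_0+\log T\rceil$, $\eta=1/K$ and $a=\alpha+C_1\eta$. The constant $C_1$ is fixed below. Afterwards $K_0$ is taken large enough for every estimate that needs $\eta$ small. Both depend only on $\rho$. Implied constants also depend only on $\rho$, and are uniform over $a\in[\alpha,(1+\alpha)/2]$. Define
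$$r=(1-\eta)^{-1/(1+a)},\qquad p=r(1-\eta)=r^{-a},\qquad\omega=1-r^{a-1},$$
$$\beta=\frac{r\eta}{1-p},\qquad\sigma^2=\frac{\omega(1-\eta)}\eta,\qquad\chi=p\beta\omega+r\eta.$$
Taylor expansion shows that $r-1$, $1-p$, $\omega$ and $\chi$ are all $\Theta(\eta)$, and that
$$\beta=\frac{1+a}a+O(\eta),\qquad\sigma^2=\frac{1-a}{1+a}+O(\eta).$$
In particular $\omega\le\eta\le\chi$, $\beta\ge2$ and $\sigma\le1$.

Put $\tau=(\sqrt{\beta^2\sigma^2+2\eta}+\eta)/(1-\eta)$. Then $1+\tau^2=a^{-2}+O(\eta)$, so we can fix $C_1$ such that
$$(1+\tau^2)(1+\eta)\le1/\rho.\tag{7}$$
The remaining parameters are
$$J=K^3,\qquad\delta=\eta^7,\qquad\zeta=\eta^{12},\qquad\epsilon=\eta^{13},$$
$$G=\frac{\eta^{14}}{W^{3/2}},\qquad\gamma=\frac{\eta^{15}}{W^2},\qquad n=T+1,\qquad X=\frac{2n^2}{\sqrt\eta}.$$
Note that $J\delta=\eta^4$ and $J\zeta=\eta^9$. Finally, $d$ is a sufficiently large multiple of $K^J$.

### C.2 The Hard Function

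The variables are $x_0\in\mathbb R$, $x=(x_1,\dots,x_d)$, $z=(z_0,\dots,z_{W-1})$ and $y=(y_0,\dots,y_T)$.

**Freezing Pieces.** Take sets $\{1,\dots,d\}=A_0\supset\dots\supset A_J$ with $|A_j|=(1-\eta)^jd$, and let $B_j=A_{j-1}\setminus A_j$. Write $\operatorname{av}(A)=\sqrt d\,|A|^{-1}\sum_{l\in A}x_l$. Define $v_j=r^{-j}\operatorname{av}(A_j)$ for $j\ge0$. Define $u_0=S_0=1+\sigma x_0$ and, for $j\ge1$,
$$u_j=r^{-j}\operatorname{av}(B_j),\qquad S_j=(1-\omega)S_{j-1}+\omega u_j.$$
Since $r^2(1-\eta)=1/(1-\omega)$,
$$\|\nabla v_j\|^2=(1-\omega)^j,\qquad\|\nabla u_j\|^2=\frac{1-\eta}\eta(1-\omega)^j\ \ (j\ge1),\qquad\|\nabla S_j\|^2=\sigma^2(1-\omega)^j.\tag{8}$$
The last identity follows by induction, because $\nabla u_j\perp\nabla S_{j-1}$.

For $0\le j\le J$, let $q_j=v_j-u_j$ and define the convex function
$$P_j=p^j\big(\beta S_j-v_j+j\delta|q_j|\big).$$
By (8), it is $(\beta+2)$-Lipschitz. Call the list of all $u_j,v_j$ the *profile* of a point. If two profiles differ entrywise by at most $\epsilon$, then the two values of $P_j$ differ by at most
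$$(\beta+2)\,p^j\epsilon.\tag{9}$$

For $j\ge1$, put $e_j=ru_j-u_{j-1}$. Splitting $A_{j-1}$ into $B_j$ and $A_j$ gives $v_{j-1}=r\eta u_j+pv_j$, and so $q_{j-1}=pq_j+e_j$. Using $\beta(1-p)=r\eta$, we obtain
$$\frac{P_j-P_{j-1}}{p^{j-1}}=\chi(u_j-S_{j-1})+j\delta p|q_j|-(j-1)\delta|q_{j-1}|\ \ge\ D_j+\delta p|q_j|,\tag{10}$$
where
$$D_j=\chi(u_j-S_{j-1})-(j-1)\delta|e_j|.$$
The quantity $D_j$ depends only on $x_0$ and the coordinates in $B_1\cup\dots\cup B_j$.

**Warm-up Pieces and Smoothing.** For $0\le i<W$, let
$$Z_i=G\big(z_i+3G(W-i)\big)+2\gamma\beta.$$
With $w=(x_0,x,z)$, define
$$\Psi=\max\Big\{0,\ \max_iZ_i,\ \max_j\gamma P_j\Big\},\qquad E(w)=\min_{w'}\Big\{\Psi(w')+\tfrac12\|w-w'\|^2\Big\}.$$
The function $\Psi$ is convex and $G$-Lipschitz. Its Moreau envelope $E$ is convex and $1$-smooth. The minimizer $w'$, called the proximal point, satisfies
$$\nabla E(w)=w-w'\in\partial\Psi(w'),\qquad\|w-w'\|\le G,\qquad E(w)\ge\Psi(w').$$
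By (8), the profiles of $w$ and $w'$ differ by at most $G/\sqrt\eta\le\epsilon$.

Deleting pieces that are strictly below the maximum at $w'$ changes neither $E(w)$ nor $\nabla E(w)$. Indeed, $w'$ remains a local, and hence the global, minimizer.

**The Chain.** Let $\nu=\sqrt{\eta/n}$ and $\mathcal C=\{(x,s):s\ge\nu\|x\|\}$. Define
$$H(x,y)=\tfrac12\operatorname{dist}^2\big((x,y_0),\mathcal C\big)+\tfrac12\sum_{i=1}^T(y_{i-1}-y_i)^2.$$
This function is convex, $5$-smooth and even in $x$.

**Lemma 3.** *If $y_T=0$, then*
$$\|\nabla_xH\|\le\sqrt\eta\,\|\nabla_yH\|,\qquad\|\nabla_yH\|\ge\frac{\|x\|}X,\qquad H\ge\frac{\eta\|x\|^2}{8n^2}.$$

*Proof.* Write the gradient of the first term as $(\nabla_xH,-c_0)$. It equals $(x,y_0)$ minus its projection onto $\mathcal C$, so it lies in the polar cone. This means $\|\nabla_xH\|\le\nu c_0$. The projection lies in $\mathcal C$, which gives $y_0+c_0\ge\nu\|x\|-\nu^2c_0$.

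Put $c_i=y_{i-1}-y_i$ for $1\le i\le T$. Since $y_0=\sum_{i\ge1}c_i$, we get $\nu\|x\|\le2\sum_{i=0}^T|c_i|$. Also $c_i=-\sum_{l\ge i}\partial H/\partial y_l$ for $0\le i\le T$, so $|c_i|\le\sqrt n\,\|\nabla_yH\|$. The first two claims follow. The third follows from $H\ge\frac12\sum_ic_i^2$ and Cauchy–Schwarz. ∎

**Embedding in Layers.** The parameter space has $d+3$ layers, each of dimension $2n$. There is one layer for each of $x_0,\dots,x_d$, one for $z$ and one for $y$. Each scalar variable is the inner product of $\theta$ with a unit *direction* in the corresponding layer, and all directions are orthonormal. Set $F=E+H$.

Then $F$ is convex, nonnegative and $6$-smooth. It vanishes at
$$x_0=-1/\sigma,\qquad x=0,\qquad y=0,\qquad z_i=-3GW-2\gamma\beta/G.$$
This point has norm at most $1/\sigma+3\eta^{14}+2\beta\eta=O_\rho(1)$. So $F^*=0$ and Assumption 1 holds.

### C.3 The Adversary

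The adversary chooses the directions and the sets $B_j$ during the run.

**Directions.** After seeing $\theta_t$, it chooses the direction of $y_t$, and of $z_t$ if $t<W$. These are taken orthogonal to $\theta_0,\dots,\theta_t$ and to all earlier directions. After seeing $\theta_W$, it chooses the directions of $x_0,\dots,x_d$ orthogonal to $\theta_0,\dots,\theta_W$. Dimension $2n$ suffices for these choices.

At $\theta_t$ we therefore have $y_i=0$ and $z_i=0$ for all $i\ge t$. In particular, Lemma 3 applies at every iterate. For $t\le W$ we also have $(x_0,x)=0$.

**Balanced Sets.** Whenever a set $B_j\subset A_{j-1}$ is chosen, it is required to satisfy
$$|\operatorname{av}(B_j)-\operatorname{av}(A_{j-1})|\le\epsilon/J\tag{11}$$
at every iterate seen so far with $\|x\|<X$. For a uniformly random subset of the required size, the difference has mean zero and variance at most $dX^2/(|A_{j-1}||B_j|)$. This tends to zero as $d\to\infty$, uniformly in $j\le J$. By Chebyshev's inequality and a union bound over $n$ iterates, a valid set exists for large $d$. Condition (11) implies the same bound with $A_j$ in place of $B_j$.

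**Masks.** The layers of $y$ and $z$ are never frozen. In round $W$ the layer of $x_0$ is frozen, so $S_0=1$ at every iterate. The adversary keeps a *level* $k$, initially $0$, at which the layers in $A_k$ are active. In each round $t\ge W$ it acts as follows.

1. If $\|x\|\ge X$, it freezes all layers of $x$ and chooses all remaining sets $B_j$. The run is *locked* from then on.
2. Otherwise, while $k<J$ and
$$\widehat D_k:=\chi(v_k/r-S_k)-k\delta|q_k|\ge-\zeta,$$
it chooses $B_{k+1}$, freezes those layers and increases $k$ by one.

Sets still unchosen after round $T$ are then chosen subject to (11). The masks satisfy Assumption 2.

**Answers.** Variables whose directions are not yet chosen are set to zero. For $t<W$, the answer is computed with $\Psi$ replaced by $\max_{i\le t}Z_i$. In an unlocked round $t\ge W$, it is computed without the pieces $P_j$, $j>k$. In a locked round the full $\Psi$ is used.

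These gradients have no component along an unchosen direction. Indeed, $\nabla_yH$ is supported on $y_0,\dots,y_t$, and $\nabla_xH=0$ when $x=0$. Section C.5 verifies that the answers agree with the final $F$.

**Invariants.** When $B_j$ is frozen in step 2, (11) gives $|u_j-v_{j-1}/r|\le\epsilon$. Hence $D_j\ge\widehat D_{j-1}-\zeta\ge-2\zeta$. This bound persists, because $D_j$ depends only on frozen layers. It gives
$$u_j\ge S_{j-1}-2\zeta/\eta,\qquad S_j\ge S_{j-1}-2\zeta\qquad(1\le j\le k).\tag{12}$$
Since $S_0=1$ and $J\zeta=\eta^9$, it follows that
$$S_j\ge\tfrac12,\qquad\tfrac14\le u_j\le S_j/\omega\qquad(0\le j\le k).\tag{13}$$
For $k\ge1$, (8) and (13) give
$$\|x\|^2\ge\frac{u_k^2}{\|\nabla u_k\|^2}\ge\frac\eta{16}\,r^{(1-a)k}.\tag{14}$$
At $k=J$ the right side is $e^{\Omega(K^2)}$, whereas $X^2=e^{O(K)}$. So step 2 always ends with $k<J$ and $\widehat D_k<-\zeta$.

### C.4 Only Two Freezing Pieces Matter

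**Lemma 4.** *Consider an unlocked round $t\ge W$. Let $k$ be the level after step 2, and let $w'$ be the proximal point for the final function. Then $P_k(w')\ge p^k/8$, and $P_j(w')<P_k(w')$ for every $j\notin\{k-1,k\}$.*

*Proof.* Unless stated otherwise, quantities are evaluated at the iterate.

**Bounding the Current Piece.** We claim that $v_k\le r^2S_k$. Otherwise $v_k/r-S_k\ge v_k(r-1)/r^2$, and (13) gives $|q_k|\le\max\{v_k,u_k\}\le v_k/\omega$. Then
$$\widehat D_k\ge v_k\big(\eta(r-1)/r^2-\eta^4/\omega\big)\ge0,$$
a contradiction. Hence $P_k\ge p^k(\beta-r^2)S_k\ge p^k/4$. By (9), $P_k(w')\ge p^k/8$.

**Bounding Later Pieces.** Let $\bar w$ be the iterate with the coordinates in $A_k$ replaced by their mean. This leaves $P_k$ unchanged. At $\bar w$ we have $u_j=v_j=r^{k-j}v_k$ and $q_j=0$ for all $j>k$. The sets $B_j$ with $j>k$ are chosen after the current iterate is seen, so (11) shows that the two profiles differ by at most $\epsilon$. We show that
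$$P_j(\bar w)\le P_k(\bar w)-\zeta p^k\qquad(j>k).\tag{15}$$
In the next two cases, all quantities are evaluated at $\bar w$.

Suppose $v_k<0$. Then $S_j\le S_k$ and $-p^jv_j\le-p^kv_k$. Thus
$$P_j\le p^{k+1}\beta S_k-p^kv_k\le P_k-r\eta\,p^kS_k,$$
which implies (15).

Suppose $v_k\ge0$. The equality in (10) gives $P_{k+1}-P_k=p^k\widehat D_k<-\zeta p^k$. If $k+2\le J$, then
$$u_{k+2}=v_k/r^2\le\min\{S_k,u_{k+1}\}\le S_{k+1}.$$
Moreover, $u_j\le S_{j-1}$ implies $u_{j+1}\le u_j\le S_j$. So $u_j\le S_{j-1}$ for all $j\ge k+2$, and (10) gives $P_j\le P_{j-1}$ for these $j$. This proves (15).

By (9), passing from $\bar w$ to $w'$ changes $P_j-P_k$ by at most $3(\beta+2)\epsilon p^k<\zeta p^k$. So $P_j(w')<P_k(w')$ for $j>k$.

**Bounding Earlier Pieces.** Let $Y_i=D_i+\delta p|q_i|$, so $Y_i\ge-2\zeta$ for $1\le i\le k$. We claim that
$$\max\{Y_i,Y_{i+1}\}\ge c\eta^8\qquad(1\le i<k)\tag{16}$$
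for some $c>0$ depending only on $\rho$. Put $\kappa=(r-1)/4=\Theta(\eta)$.

Suppose $|e_{i+1}|\ge\kappa$. Since $e_{i+1}=q_i-pq_{i+1}$, one of $|q_i|,|q_{i+1}|$ is at least $\kappa/2$. The corresponding $Y$ is at least $\delta p\kappa/2-2\zeta$, which gives (16).

Suppose instead $|e_{i+1}|<\kappa$. By (12),
$$u_i>ru_{i+1}-\kappa\ge rS_{i-1}-\kappa-4r\zeta/\eta.$$
As $S_{i-1}\ge\frac12$ and $4r\zeta/\eta\le\kappa/2$, this yields $u_i-S_{i-1}\ge\kappa S_{i-1}$. By (13),
$$|e_i|\le\max\{ru_i,u_{i-1}\}\le r(u_i-S_{i-1})+\frac{rS_{i-1}}\omega\le\frac4{\omega\kappa}(u_i-S_{i-1}).$$
Therefore
$$Y_i\ge D_i\ge\Big(\eta-\frac{4\eta^4}{\omega\kappa}\Big)(u_i-S_{i-1})\ge\frac{\eta\kappa}4,$$
which again gives (16).

Now let $j\le k-2$. Sum (10) and apply (16) with $i=j+1$:
$$P_k-P_j\ge\sum_{i=j+1}^kp^{i-1}Y_i\ge p^j\big(pc\eta^8-2J\zeta\big)\ge\zeta p^j.$$
By (9), passing to $w'$ changes this difference by at most $2(\beta+2)\epsilon p^j<\zeta p^j$. ∎

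### C.5 Detailed Proof

**Consistency of the Answers.** Let $t<W$. Since $z_i=0$ for $i\ge t$ and $\|w-w'\|\le G$,
$$Z_t(w')>2\gamma\beta,\qquad Z_i(w')\le Z_t(w')-G^2\quad(i>t).$$
At $(x_0,x)=0$ we have $P_j\le\beta$, so (9) gives $\gamma P_j(w')\le2\gamma\beta$. Every omitted piece is thus strictly below the maximum at $w'$. In unlocked rounds $t\ge W$, the same holds by Lemma 4.

All answers are therefore those of the final $F$. Since the optimizer is deterministic, the constructed run is its run on $F$ with these masks.

**Alignment.** During the warm-up there is nothing to prove. In a locked round, Lemma 3 gives $\|\nabla_yH\|\ge1$. The frozen part of $\nabla F$ then has norm at most
$$G+\sqrt\eta\,\|\nabla_yH\|\le2\sqrt\eta\,\|\nabla_yH\|.$$
This gives alignment, because $1+4\eta\le1/\rho$.

Now consider an unlocked round $t\ge W$ at level $k$. For vectors in the variables $(x_0,x)$, let the subscript $\mathrm a$ denote the part on $A_k$ and $\mathrm f$ the remaining, frozen part. Every subgradient of $P_j$ has the form
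$$p^j\big(\beta\nabla S_j-(1-s)\nabla v_j-s\nabla u_j\big),\qquad|s|\le j\delta\le\eta^4.$$
Take $j\in\{k-1,k\}$ with $j\ge0$, and divide this vector by $p^j(1-\omega)^{j/2}$. At most a fraction $\eta$ of $A_j$ is frozen. By (8), the frozen part has norm at most $\sqrt{\beta^2\sigma^2+2\eta}+\eta$. The active part is a negative multiple of the indicator of $A_k$, with norm at least $1-\eta$.

By Lemma 4, the $(x_0,x)$-part $\pi$ of $\nabla E$ is a nonnegative combination of such subgradients. Their active parts point in the same direction, so $\|\pi_{\mathrm f}\|\le\tau\|\pi_{\mathrm a}\|$. Put $b=\nabla_xH$. By Lemma 3,
$$\begin{aligned}\|\pi_{\mathrm f}+b_{\mathrm f}\|&\le\tau\|\pi_{\mathrm a}+b_{\mathrm a}\|+\tau\|b_{\mathrm a}\|+\|b_{\mathrm f}\|\\&\le\tau\|\pi_{\mathrm a}+b_{\mathrm a}\|+\sqrt{(1+\tau^2)\eta}\;\|\nabla_yH\|.\end{aligned}$$
The vectors $\pi_{\mathrm a}+b_{\mathrm a}$ and $\nabla_yH$ are orthogonal parts of $M_t\nabla F$. Cauchy–Schwarz and (7) give
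$$\|\nabla F\|^2\le(1+\tau^2)(1+\eta)\|M_t\nabla F\|^2\le\|M_t\nabla F\|^2/\rho.$$
So Assumption 3 holds in every round.

**The Error.** During the warm-up, $F\ge Z_t(w')\ge\gamma$. In a locked round, $F\ge H\ge1$. In an unlocked round $t\ge W$, Lemmas 3 and 4 give
$$F(\theta_t)\ge\frac\gamma8\,r^{-ak}+\frac{\eta\|x\|^2}{8n^2}.$$
If $k=0$, this is at least $\gamma/8$. If $k\ge1$, then (14) and the weighted AM–GM inequality, with weights $1-a$ and $a$, give
$$F(\theta_t)\ge\frac{\eta^{15}}8\Big(\frac{r^{-ak}}{W^2}+\frac{r^{(1-a)k}}{T^2}\Big)\ge\frac{\eta^{15}}8\,W^{-2(1-a)}T^{-2a}.$$
Since $W\le T$, the final bound also holds in all the earlier cases.

Finally, $\eta\log T\le1$ gives $(W/T)^{2(a-\alpha)}\ge e^{-2C_1}$, and $1/\eta=O_\rho(\log T)$. This proves Theorem 2. ∎

## D Proof of Theorem 3

If $\lambda>L$, the claim follows from $F(0)-F^*\le LR^2/2$. Assume $\lambda\le L$.

**The Subspaces Are Nested.** The range of the projection (4) is
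$$\mathcal V_t=\operatorname{range}(M_t)+\operatorname{span}\{\theta_t\}.$$
By (2), $\theta_{t+1}\in\mathcal V_t$. As the masks are nested, $\mathcal V_{t+1}\subseteq\mathcal V_t$. Lemma 1 applies with $qT=4\log T$ and gives
$$\|\Pi_T\nabla F_\lambda(\theta_T)\|^2\le45L^2R^2T^{-4}\le\lambda^2R^2.$$

**Bounding the Loss.** Let $g=\nabla F(\theta_T)$ and $v=\Pi_Tg$. Since $\Pi_T\theta_T=\theta_T$, the last display says $\|v+\lambda\theta_T\|\le\lambda R$. It follows that
$$\langle g,\theta_T\rangle=\langle v,\theta_T\rangle\le R\|v\|-\|v\|^2/\lambda.$$
Alignment in round $T$ gives $\|g\|\le\|M_Tg\|/\alpha\le\|v\|/\alpha$. By convexity,
$$F(\theta_T)-F^*\le\langle g,\theta_T\rangle+R\|g\|\le\frac{2R}\alpha\|v\|-\frac{\|v\|^2}\lambda\le\frac{\lambda R^2}\rho.$$
Substituting $\lambda=144L\log^2T/T^2$ completes the proof. ∎
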